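# The pivot sequences that make the SDP-RLT relaxation exact for a class of box constrained quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization over a box of a strictly convex separable quadratic function plus a real multiple of the square of an affine function. The optimal level solutions algorithm of Cambini and Sodini frees and fixes the variables in a certain order. Among the orders without ties, we determine those for which the semidefinite relaxation with RLT inequalities is exact on every instance having that order. They are the orders that avoid three explicit patterns, on four, five and six variables, and their reflections. We also prove that for every instance, in any dimension and with or without ties, the relaxation is exact once an explicit set of its inequalities is imposed as equations.

**Keywords** Quadratic programming, optimal level solutions, semidefinite relaxation, RLT inequalities.

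**AMS - 2020 Math. Subj. Class.** 90C20, 90C22, 90C26.

**JEL Class. Syst.** C61, C63.

## 1 Introduction

Cambini and Sodini [5] studied the problem

$$P:\quad \min\ f(x)=\tfrac12x^Tx+c^Tx+\tfrac12k(h^Tx+h_0)^2,\qquad l\le x\le u,$$

where $h>0$, $l<u$ and $k\in\mathbb R$. The convex case $k\ge0$ goes back to [2]. The algorithm of [5] follows the minimizers of $f$ on the levels $h^Tx+h_0=\xi$. Along this path each variable leaves its lower bound once and reaches its upper bound once. We call the order of these $2n$ events the *pivot sequence*.

The aim of this paper is to answer the following question: *which pivot sequences guarantee that the standard semidefinite relaxation of $P$ is exact?*

For $k<0$ the function $f$ is submodular. For submodular quadratics on a box, the semidefinite relaxation with RLT (reformulation-linearization) inequalities is known to be exact when $n\le3$ [4], when the diagonal of the Hessian is nonpositive [10], and when the gradient at $l$ is nonpositive [9]. It can fail for $n=4$ [4], even after adding finitely many linear cuts [12]. These counterexamples have tridiagonal Hessians and are not of the form $P$.

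Among related results, [11] describes the exact instances through the existence of multipliers, and [8] gives exact extended formulations under sparsity assumptions. An exactness condition for quadratic programs on the simplex, based on the order of the Hessian entries, is given in [3]. None of these works relates exactness to the path of optimal level solutions.

Theorem 2.1 answers the question for all pivot sequences without ties. Theorem 2.2 identifies, for every instance of $P$, a set of RLT inequalities which close the gap when imposed as equations. In particular, the relaxation is exact in every dimension when the line of unconstrained level minima meets the box. This is the condition used in [5] to improve the initialization.

The main tool, developed in Section 3, cuts a problem at a minimizer and glues certificates for the two parts. Section 4 treats an exceptional family of sequences, and Section 5 gives the counterexamples. Two standard ideas are used. An auxiliary variable makes the objective separable, so that its interaction graph becomes a star (see [6] for algorithms on forests). The zeros of a quadratic function restrict its possible certificates, as in the study of copositive forms [7].

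## 2 The basic problem and its pivot sequence

### 2.1 Optimal level solutions

Define

$$a_i=\frac{l_i+c_i}{h_i},\qquad b_i=\frac{u_i+c_i}{h_i},\qquad I_i=[a_i,b_i].$$

By the Karush-Kuhn-Tucker conditions, the optimal level solutions are the points $x_i=h_iy_i(\lambda)-c_i$, $\lambda\in\mathbb R$, where $y_i(\lambda)$ is the point of $I_i$ nearest to $\lambda$. Thus $x_i$ is free exactly when $a_i<\lambda<b_i$. When the $2n$ endpoints are distinct, their order is the *pivot sequence*. It does not depend on $k$ or $h_0$.

A *crossing* is a pair $(i,j)$ with $a_i<a_j<b_i<b_j$, and its *overlap* is $[a_j,b_i]$. It *screens* the pair $(r,s)$ if $b_r<a_j$ and $b_i<a_s$. A crossing is *inner* if it screens some pair.

A pivot sequence is *exceptional* if its indices split into nonempty sets $J_1,J_2,J_3$ such that:

- the intervals of $J_1$ lie to the left of those of $J_2$, and these to the left of those of $J_3$;
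- each of $J_1$ and $J_3$ has exactly two elements or has pairwise intersecting intervals;
- every interval of $J_2$ that belongs to a crossing meets all the intervals of $J_2$.

A sequence *contains* one of the following patterns if some of its indices, suitably renamed, satisfy it. The order inside braces is free.

$$\{a_1,b_1,a_2\}<a_3<b_2<a_4<\{b_3,b_4\}\tag{2.1}$$

$$\{a_1,b_1,a_2,a_3\}<a_4<b_3<\{b_4,a_5\}<\{b_2,b_5\}\tag{2.2}$$

$$\{a_1,b_1,a_2\}<\{b_2,a_3,b_3,a_4\}<a_5<b_4<\{b_5,a_6,b_6\}\tag{2.3}$$

*Reflection* replaces every $[a_i,b_i]$ by $[-b_i,-a_i]$. It corresponds to the substitution $x\mapsto-x$.

### 2.2 Relaxations and main results

Replace each product $x_ix_j$ by a variable $X_{ij}$. Relaxation $S$ minimizes the linearized objective subject to $X\succeq xx^T$ and the linearizations of

$$(u_i-x_i)(x_j-l_j)\ge0,\qquad i,j=1,\dots,n.\tag{2.4}$$

The full SDP-RLT relaxation $S^+$ also contains the linearizations of $(x_i-l_i)(x_j-l_j)\ge0$ and $(u_i-x_i)(u_j-x_j)\ge0$. A relaxation is *exact* if its value is the optimal value $f^*$ of $P$.

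**Theorem 2.1** *For a pivot sequence without ties, the following are equivalent:*

*i) $S$ is exact for every problem $P$ with this sequence;*

*ii) $S^+$ is exact for every problem $P$ with this sequence;*

*iii) the sequence contains none of (2.1)-(2.3) and none of their reflections;*

*iv) the sequence has no inner crossing or is exceptional.*

**Theorem 2.2** *Consider any problem $P$, with ties allowed. Relaxation $S$ becomes exact when the linearization of (2.4) is imposed as an equation for every screened pair. In particular, $S$ is exact if there is no inner crossing.*

The equations are valid at all optimal level solutions, since these satisfy $(u_r-x_r)(x_s-l_s)=0$ whenever $b_r\le a_s$.

**Corollary 2.1** *Relaxation $S$ is exact for all $k$ and $h_0$ if the line $\{\lambda h-c:\lambda\in\mathbb R\}$ meets the box. The same holds if any two of the intervals $I_i$ are nested or disjoint.*

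**Proof** The line meets the box exactly when $\max a_i\le\min b_i$, and then no pair is screened. In the second case there is no crossing. □

If the path has the maximal number $2n-1$ of segments, then $\bigcup I_i$ is connected and the sequence is not exceptional. Condition iv) then says simply that there is no inner crossing.

### 2.3 A normal form

For $k\ge0$ all the relaxations are exact by convexity, so let $k<0$. Put

$$w_i=-kh_i^2,\quad p_i=w_i(b_i-a_i),\quad v_i=-kh_i(x_i-l_i),\quad \bar v_i=p_i-v_i,\quad m=-k(h^Tl+h_0).$$

Then $-2k(f-f^*)$ becomes

$$g(v)=\gamma+\sum_i\Big(\frac{v_i^2}{w_i}+2a_iv_i\Big)-\Big(m+\sum_iv_i\Big)^2,\qquad 0\le v\le p.\tag{2.5}$$

We call any function of this form an *instance*. Up to its constant, every instance arises from a problem $P$: take $k=-1$, $c=0$ and $h_i=\sqrt{w_i}$. A quadratic function is *certified* if it equals

$$\Psi+2\sum_{i,j}N_{ij}\bar v_iv_j,\tag{2.6}$$

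where $\Psi$ is a quadratic polynomial nonnegative on $\mathbb R^n$ and all $N_{ij}\ge0$. If $\min g=0$ and $g$ is certified, then $S$ is exact.

With $y_i=a_i+v_i/w_i\in I_i$, we have

$$F(y,\lambda):=g+\Big(\lambda-m-\sum_iv_i\Big)^2=q(\lambda)+\sum_iw_i(y_i-\lambda)^2,\tag{2.7}$$

where $q$ is a polynomial of degree at most two. Minimizing over the box gives the $C^1$ piecewise quadratic function

$$G(\lambda)=q(\lambda)+\sum_iw_i\,\mathrm{dist}(\lambda,I_i)^2,\qquad \Gamma(\lambda):=\tfrac12G'(\lambda)=\lambda-m-\sum_iv_i(\lambda).\tag{2.8}$$

Here $v(\lambda)$ corresponds to $y(\lambda)$. We have $\min G=\min g$. When this minimum is zero, the minimizers of $g$ are the points $v(z)$ with $G(z)=0$.

We use one external result. By [1, Theorem 2], $S^+$ is exact for all quadratic objectives in at most two variables. Since $S^+$ is strictly feasible, duality gives the following.

**Lemma 2.1** *A quadratic function of at most two variables which is nonnegative on a box is a globally nonnegative quadratic plus a nonnegative combination of products of two bound constraints.*

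## 3 Certificates along the optimal level solutions

The aim of this section is to find a representation (2.6) for every instance, allowing negative multipliers only on screened pairs. The induction needs an additional row and column of multipliers.

### 3.1 Windows

Fix the intervals and a window $[\alpha,\beta]$ with $\alpha<\beta$. Let $\Omega$ be the set of indices whose intervals meet $(\alpha,\beta)$.

A *system* on the window consists of weights $w_i\ge0$, $i\in\Omega$, and a polynomial $q$ of degree at most two. We require the function $G$ of (2.8) to be nonnegative on $[\alpha,\beta]$, with $G=G'=0$ at $\alpha$ and $\beta$. Define $F$ by the right-hand side of (2.7), and let $\omega$ be its coefficient of $\lambda^2$. Away from the endpoints of the intervals,

$$G''(\lambda)=2\Big(\omega-\sum_{i:\lambda\in I_i}w_i\Big).$$

Write $w(A)=\sum_{i\in A}w_i$, and put

$$E=\{i:a_i<\alpha<b_i\},\qquad H=\{i:a_i<\beta<b_i\}.$$

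We use matrices with *ordinary* rows $\Omega\setminus H$ and *ordinary* columns $\Omega\setminus E$, together with a row $\ominus$ and a column $\oplus$. Set

$$b_\ominus=\alpha,\quad w_\ominus=\omega-w(E),\qquad a_\oplus=\beta,\quad w_\oplus=\omega-w(H).$$

Both new weights are nonnegative, since $G''(\alpha^+)\ge0$ and $G''(\beta^-)\ge0$. A matrix $\nu$ is *admissible* if:

**(A1)** $\Psi:=F-2\sum\nu_{ij}(b_i-y_i)(y_j-a_j)$, summed over the ordinary entries, is nonnegative for all real $y$ and $\lambda$;

**(A2)** in every column $j$ the entries in the rows $(E\setminus H)\cup\{\ominus\}$ sum to $w_j$, and in every row $i$ the entries in the columns $(H\setminus E)\cup\{\oplus\}$ sum to $w_i$;

**(A3)** an ordinary entry $\nu_{ij}$ vanishes if $b_j\le a_i$;

**(A4)** $\nu_{rs}<0$ only if some crossing has its overlap contained in $(b_r,a_s)$, with $G>0$ on that overlap.

Any choice of ordinary entries has a unique extension satisfying (A2), namely

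$$\nu_{\ominus j}=w_j-\sum_{i\in E\setminus H}\nu_{ij},\qquad \nu_{i\oplus}=w_i-\sum_{j\in H\setminus E}\nu_{ij},$$

$$\nu_{\ominus\oplus}=\omega-w(E\cup H)+\sum_{i\in E\setminus H}\ \sum_{j\in H\setminus E}\nu_{ij}.\tag{3.1}$$

### 3.2 Gluing at a minimizer

Let $z\in(\alpha,\beta)$ be a zero of $G$. Split $\Omega$ into

$$\Omega^-=\{r:b_r\le z\},\qquad Z=\{j:a_j<z<b_j\},\qquad \Omega^+=\{s:a_s\ge z\}.$$

Fixing $y_s=a_s$ on $\Omega^+$ gives a system $F^-$ on $[\alpha,z]$. Fixing $y_r=b_r$ on $\Omega^-$ gives a system $F^+$ on $[z,\beta]$. Each has the same $G$ as before on its window.

**Lemma 3.1** *If $F^-$ and $F^+$ have admissible matrices $\nu^-$ and $\nu^+$, then $F$ has an admissible matrix.*

**Proof** Denote both the column $\oplus$ of $\nu^-$ and the row $\ominus$ of $\nu^+$ by $\circ$. Put $w_\circ=\omega-w(Z)$ and $Z^\circ=Z\cup\{\circ\}$. Undefined entries are taken to be zero.

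Let $\zeta_j=y_j-\lambda$ for $j\in Z$, and $\zeta_\circ=z-\lambda$. Let $F^\circ$ be obtained by fixing both groups of variables. Since $G(z)=G'(z)=0$,

$$F^\circ=\sum_{j\in Z^\circ}w_j\zeta_j^2,\qquad F=F^-+F^+-F^\circ.$$

Substitute $\lambda=z-\zeta_\circ$ and $y_j=z+\zeta_j-\zeta_\circ$ in the two remainders (A1). Using (A2) for the coefficient of $\zeta_\circ$, we get

$$\Psi^-=F^\circ-2\sum_{j\in Z^\circ}\zeta_jU_j+\psi^-,\qquad U_j=\sum_{r\in\Omega^-}\nu^-_{rj}(b_r-y_r),$$

$$\Psi^+=F^\circ+2\sum_{j\in Z^\circ}\zeta_jV_j+\psi^+,\qquad V_j=\sum_{s\in\Omega^+}\nu^+_{js}(y_s-a_s),$$

where $\psi^\pm$ depends only on the variables of $\Omega^\pm$.

If $w_j=0$, nonnegativity forces $U_j\equiv V_j\equiv0$. By (A2), column $j$ of $\nu^-$ and row $j$ of $\nu^+$ then vanish, and we omit such $j$ below. Minimizing in $\zeta$ gives

$$\psi^-\ge\sum_jU_j^2/w_j,\qquad \psi^+\ge\sum_jV_j^2/w_j.$$

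Define $\nu$ by keeping the entries of $\nu^-$ and $\nu^+$ outside column and row $\circ$, by setting

$$\nu_{rs}=\sum_{j\in Z^\circ}\frac{\nu^-_{rj}\nu^+_{js}}{w_j},\qquad r\in\Omega^-\cup\{\ominus\},\quad s\in\Omega^+\cup\{\oplus\},\tag{3.2}$$

and by setting all other entries to zero. Its remainder is

$$\Psi^-+\Psi^+-F^\circ-2\sum_j\frac{U_jV_j}{w_j}\ \ge\ \sum_j\frac{(w_j\zeta_j-U_j+V_j)^2}{w_j}\ \ge\ 0,$$

which proves (A1).

For an ordinary column of $\nu^-$, the sum in (A2) is unchanged. For $s\in\Omega^+\cup\{\oplus\}$, the entries (3.2) contribute $\sum_{j\in Z^\circ\setminus E}\nu^+_{js}$ to that sum, and the other rows contribute $\sum_{j\in Z\cap E}\nu^+_{js}$. The total is $w_s$. The row sums follow by symmetry.

Property (A3) is inherited, since $b_r\le a_s$ in (3.2). Finally, if (3.2) is negative, then some $\nu^-_{rj}$ or $\nu^+_{js}$ is negative. Since $a_j\le z\le a_s$ and $b_r\le z\le b_j$, the corresponding overlap lies in $(b_r,a_s)$. □

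### 3.3 Existence of the multipliers

**Lemma 3.2** *Every system has an admissible matrix.*

**Proof** We use induction on the number of distinct endpoints in $(\alpha,\beta)$.

Suppose first that all intervals of positive weight contain the window, as happens when that number is zero. Then $G=q$ has two double zeros, so $q=0$. Zero ordinary entries, extended by (3.1), are admissible.

The systems form a closed pointed convex cone, and admissible matrices can be added. We may therefore assume that $(w,q)$ spans an extreme ray. The weight of an interval containing the window can be split off without changing $G$ on the window. So we may also assume that every interval of positive weight has an endpoint in $(\alpha,\beta)$.

If $G$ has a zero in $(\alpha,\beta)$, choose one for which both subwindows contain fewer endpoints. This is possible because a zero inside the first or last quadratic piece makes that piece vanish identically. Induction and Lemma 3.1 then apply.

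Now let $G>0$ on $(\alpha,\beta)$, and let $n'$ be the number of positive weights. Consider the pairs $(\tilde w,\tilde q)$ supported on these indices and satisfying the four boundary equations. They form a linear space of dimension at least $n'-1$. Near each end of the window, $G$ is a positive multiple of the squared distance to that end, so $\tilde G/G$ is bounded. Hence $(w,q)\pm\varepsilon(\tilde w,\tilde q)$ are systems for small $\varepsilon$, and extremality gives $n'\le2$. Indices of zero weight receive zero rows and columns.

Call an interval *left* if $a_i\le\alpha$, *right* if $b_i\ge\beta$, and *interior* otherwise. Temporarily move the outer endpoint of each left interval to $\alpha-1$ and that of each right interval to $\beta+1$. This leaves $G$ unchanged on the window and makes it convex on each side, so $G\ge0$ everywhere. Since $\omega>0$, Lemma 2.1 applies to $\min_\lambda F$.

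Each product in the resulting representation vanishes at $y(\alpha)$ and $y(\beta)$. All upper bound factors are positive at $y(\alpha)$, and all lower bound factors are positive at $y(\beta)$. So only products $(b_i-y_i)(y_j-a_j)$ occur, with $i$ not right and $j$ not left. This gives nonnegative ordinary entries satisfying (A1). The gradient of $\Psi$ vanishes at both zeros, so for such $i$ and $j$

$$w_j(a_j-\alpha)=\sum_r\nu_{rj}\big(b_r-y_r(\alpha)\big),\qquad w_i(\beta-b_i)=\sum_s\nu_{is}\big(y_s(\beta)-a_s\big).\tag{3.3}$$

The function $G''$ is positive near both ends and negative somewhere between them. Hence, inside the window, some left endpoint precedes some right endpoint. Up to reflection, one of the following cases occurs.

*1) All intervals are interior.* The entries (3.1) are nonnegative. Only (A3) needs attention, for two intervals with $b_1\le a_2$. Put $\ell_i=b_i-a_i$ and $\tau_{ij}=\nu_{ij}\ell_i\ell_j$. From (3.3),

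$$\tau_{12}-\tau_{21}=w_1\ell_1(\alpha+\beta-a_1-b_1)=w_2\ell_2(a_2+b_2-\alpha-\beta).$$

This is positive because $a_1+b_1<a_2+b_2$. With $t_i=(y_i-a_i)/\ell_i$, the identity

$$(1-t_1)t_2+(1-t_2)t_1=t_1(1-t_1)+t_2(1-t_2)+(t_1-t_2)^2$$

removes $\tau_{21}$ and keeps all entries nonnegative.

*2) Interval $i$ is left and $j$ is interior.* The equality $G'(\alpha)=G'(\beta)$ gives $\omega(\beta-\alpha)=w_i(b_i-\alpha)+w_j(b_j-a_j)$. Using $\omega\ge w_i$ and (3.3),

$$w_j(b_j-a_j)\ge w_i(\beta-b_i)=\nu_{ij}(b_j-a_j).$$

Thus $\nu_{ij}\le w_j$, and all entries (3.1) are nonnegative.

*3) Interval $i$ is left, $j$ is right, and $a_j<b_i$.* By (3.3),

$$\nu_{ij}=w_j\frac{a_j-\alpha}{b_i-\alpha}<w_j,\qquad \nu_{ij}=w_i\frac{\beta-b_i}{\beta-a_j}<w_i.$$

Only $\nu_{\ominus\oplus}$ can be negative. This is allowed by (A4), because $(i,j)$ is a crossing with overlap in $(\alpha,\beta)$. □

To put all the intervals of an instance inside one window, we *attach* a variable on each side. Let $g\ge0$ on its box, let $e<\min a_i$, and put $d=m-e$. Add an index $0$ with interval $[e-p_0/w_0,e]$ so that $g$ is the restriction to $\bar v_0=0$. The new instance is

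$$g(v)+2\bar v_0\sum_iv_i+2d\,\bar v_0-(1-1/w_0)\bar v_0^2.\tag{3.4}$$

Take $w_0>1$, and let $p_0$ be a positive root of $g(0)+2dt-(1-1/w_0)t^2$. The new path of optimal level solutions consists of an edge followed by the old path. On that edge, (3.4) is concave with nonnegative end values. So the new instance is nonnegative and vanishes at its lowest vertex. An index $n+1$ is attached on the right by reflection.

**Theorem 3.1** *Every instance with $\min g=0$, with ties allowed, has a representation (2.6) with $\Psi\ge0$ on $\mathbb R^n$ and real multipliers such that:*

*i) $N_{ij}=0$ if $b_j\le a_i$;*

*ii) $N_{rs}<0$ only if $(r,s)$ is screened by a crossing whose overlap contains no zero of $G$.*

**Proof** Attach a variable on each side, far enough away that $d>0$, so that the required roots exist. The new $G$ has zeros $\alpha\le a_0$ and $\beta\ge b_{n+1}$. It agrees with the old $G$ on $[b_0,a_{n+1}]$, and no crossing has been added.

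Apply Lemma 3.2 on $[\alpha,\beta]$ and fix $\bar v_0=v_{n+1}=0$. All products involving the new indices disappear, by (A3). Finally, substitute $\lambda=m+\sum v_i$ and put $N_{ij}=\nu_{ij}/(w_iw_j)$. □

Theorem 2.2 follows by linearizing (2.6): each term with a negative multiplier is set to zero by one of the added equations.

## 4 The exceptional sequences

We now prove that an instance with an exceptional sequence and $\min g=0$ is certified. Together with Theorem 3.1, this gives iv) ⇒ i) in Theorem 2.1.

Crossings in $J_1$ and $J_3$ are not inner. We may therefore assume that $J_2$ contains a crossing. Put

$$e=\max_{i\in J_1}b_i,\qquad e'=\min_{i\in J_3}a_i,\qquad d=-\Gamma(e),\qquad d'=\Gamma(e').$$

### 4.1 Case $d<0$ or $d'<0$

By reflection, let $d<0$, so that $G'(e)>0$. We will split intervals until the overlap of every crossing in $J_2$ contains a zero of $G$.

Let $\mathcal U$ be the family of intervals of $J_2$ that meet all the intervals of $J_2$. Every other interval of $J_2$ belongs to no crossing, and so lies strictly inside each member of $\mathcal U$. Let $b^*$ be the largest right endpoint in $J_2$.

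Suppose $a_i<a<b_i<z$ and $0\le\theta\le1$. *Splitting* $I_i$ means replacing it by $[a_i,b_i]$, $[a_i,a]$ and $[a_i,z]$, with respective values of $p$ equal to

$$(1-\theta)p_i,\qquad \theta p_i\frac{z-b_i}{z-a},\qquad \theta p_i\frac{b_i-a}{z-a}.$$

Pieces with $p=0$ are discarded. In the variable $t_i=v_i/p_i$, the separable term of (2.5) is $p_i\big((b_i-a_i)t_i^2+2a_it_i\big)$. Splitting preserves the totals of $p_i$ and $p_ib_i$, so giving all pieces the same $t_i$ recovers $g$. A certificate for the split instance therefore gives one for $g$. Moreover, $G$ changes by $\theta D$, where $D$ is $C^1$, piecewise quadratic, and zero outside $[a_i,z]$.

Let $a$ run through the left endpoints of $\mathcal U$ in decreasing order. Pieces of members of $\mathcal U$ are kept in $\mathcal U$. When $a$ is processed, there is no right endpoint in $(e,a)$, so $G'$ is concave on $[e,a]$. Since $G'(e)>0$ and $G\ge0$, there is no zero of $G$ in $(e,a]$.

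Let $z>a$ be the first zero of $G$ beyond $e$, or $b^*$ if there is no such zero before $b^*$. Split all members of $\mathcal U$ with $a_i<a<b_i<z$, using the largest common $\theta\le1$ that keeps $G\ge0$. Existing zeros are preserved.

If $\theta<1$, a new zero has appeared in $(a,z)$. Otherwise the change in $G$ would be bounded by a multiple of $G$, and $\theta$ could be increased. In that event, update $z$ and repeat. Once $z$ is a zero, each update moves it to or past another endpoint, because a quadratic piece with two double zeros vanishes identically. New endpoints are created only at $a$ and at the current $z$, so the repetition is finite.

After $a$ has been processed, every member of $\mathcal U$ with $a_i<a<b_i$ either has $b_i=b^*$ or has a zero of $G$ in $[a,b_i]$. Later steps preserve this property. At the end, every crossing between members of $\mathcal U$ therefore has a zero in its overlap.

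A piece can cross another interval of $J_2$ only if its right endpoint lies inside that interval. Such an endpoint is one of the zeros $z$, and it belongs to the overlap. Theorem 3.1 now certifies the split instance.

### 4.2 Case $d\ge0$ and $d'\ge0$

We first show that $J_1$ and $J_3$ can each be replaced by one variable.

**Lemma 4.1** *Let $g\ge0$ be an instance without ties which has two intervals or pairwise intersecting intervals. Assume $g(p)=\sigma^2$ with $\sigma>0$, and $d:=m+\sum p_i-\max b_i\ge0$. Then there are $\varphi_i\ge0$ such that*

$$\varphi_i^2+2d\varphi_i/\sigma<1\tag{4.1}$$

*and $g-(\sigma-\sum\varphi_i\bar v_i)^2$ is certified.*

**Proof** Let $\delta=\min g$ and $\sigma_0=\sqrt{\sigma^2-\delta}$. If $\sigma_0=0$, take $\varphi=0$ and use Theorem 3.1. Otherwise, coefficients for $g-\delta$ give coefficients for $g$ after multiplication by $\sigma_0/\sigma$, because

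$$\delta+(\sigma_0-t)^2=(\sigma-\sigma_0t/\sigma)^2+\delta t^2/\sigma^2.$$

So we may assume $\delta=0$.

For $0\le U\le T:=\sum p_i$, let $\chi(U)$ be the minimum of $g$ subject to $\sum\bar v_i=U$. Then $\chi(0)=\sigma^2$ and $\chi'(0)=2d$, and $\chi(U)>\sigma^2+2dU-U^2$ for $U>0$. Consequently,

$$U>0,\quad 0\le\varphi U\le\sigma,\quad \chi(U)=(\sigma-\varphi U)^2\quad\Longrightarrow\quad\varphi\text{ satisfies (4.1)}.\tag{4.2}$$

Indeed, the hypotheses give $(1+\varphi^2)U>2d+2\sigma\varphi$, and for $\varphi>0$ we multiply by $\varphi/\sigma$.

Let $U_0$ be the first zero of $\chi$, and put $Q(U)=\chi(U)-\sigma^2(1-U/U_0)^2$. Then $Q(0)=Q(U_0)=0$ and $Q'(0)>0$.

If $Q\ge0$, take all $\varphi_i=\sigma/U_0$. After rescaling, $g-(\sigma-\sum\varphi_i\bar v_i)^2$ is a nonnegative instance with the same intervals. It has no inner crossing, so it is certified.

*Pairwise intersecting intervals.* Along the path, the total weight $W$ of the free variables is positive, first increasing and then decreasing. The function $\chi$ is $C^1$ with $\chi''=2/W-2$, so $Q''$ is negative only on one interval. Also $Q'(U_0)\le0$, with equality if $U_0<T$. Thus $Q'$ is first positive and then nonpositive on $[0,U_0]$, and it is nonnegative beyond $U_0$. Hence $Q\ge0$.

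*Two disjoint intervals.* Label the right interval by 1. The function $\chi$ is quadratic on $[0,p_1]$ and on $[p_1,T]$. Since $\chi'(0)\ge0$, we have $U_0\ge p_1$.

Suppose $U_0>p_1$ and $Q(p_1)\ge0$. Then $Q\ge0$ on the first piece, since $Q(0)=0<Q'(0)$. On the second piece, $U_0$ is either a double zero or the right end with $Q'(U_0)\le0$. So $Q\ge0$ there too.

Otherwise put $\sigma_1=\sqrt{\chi(p_1)}\le\sigma(1-p_1/U_0)$, and take

$$\varphi_1=\frac{\sigma-\sigma_1}{p_1},\qquad \varphi_2=\frac{\sigma_1}{U_0-p_1}\le\frac{\sigma}{U_0},$$

with $\varphi_2=0$ if $U_0=p_1$. Both satisfy (4.1), by (4.2). We have

$$g-(\sigma-\varphi_1\bar v_1-\varphi_2\bar v_2)^2=Q_1(\bar v_1)+Q_2(\bar v_2)+2(1+\varphi_1\varphi_2)\bar v_2v_1,$$

where $Q_1$ and $Q_2$ are the restrictions of the left-hand side to $\bar v_2=0$ and to $v_1=0$. They are nonnegative on their intervals by the arguments just used for the two pieces of $Q$, with $Q_2=\chi(p_1+\cdot)$ when $U_0=p_1$. A univariate quadratic that is nonnegative on an interval is certified. □

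Return to the exceptional instance. For $j=1,2,3$, let $g_j$ be the restriction in which only $J_j$ varies, with earlier blocks at their upper bounds and later blocks at their lower bounds. Let $\sigma=\sqrt{g_2(0)}$ and $\sigma'=\sqrt{g_2(p)}$. Let $X_j$ and $\bar X_j$ be the sums of $v_i$ and of $\bar v_i$ over $J_j$. Then

$$g=g_1+g_2+g_3-\sigma^2-\sigma'^2+2(\bar X_1X_2+\bar X_1X_3+\bar X_2X_3).\tag{4.3}$$

If $\sigma=0$, then $g=g_1+g|_{\bar X_1=0}+2\bar X_1(X_2+X_3)$. Neither restriction has an inner crossing, so $g$ is certified. The case $\sigma'=0$ is symmetric.

Let $\sigma,\sigma'>0$. Lemma 4.1 and its reflection give coefficients $\varphi_i$ for $g_1$ and $\varphi'_i$ for $g_3$. Choose $\varphi>0$ satisfying (4.1) with $\varphi\ge\max\varphi_i$, and choose $\varphi'$ likewise. Attach a variable to $g_2$ at $e$, with

$$p_0=\sigma/\varphi,\qquad 1-1/w_0=\varphi^2+2d\varphi/\sigma,$$

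and attach one symmetrically at $e'$. The resulting instance $\hat g$ is nonnegative and vanishes at its lowest and highest vertices.

Apply Theorem 3.1 to $\hat g$. The only pair that can be screened is $(0,n+1)$. On the edge where only $v_0$ varies, property i) leaves only the product $\bar v_0v_0$. There $\Psi$ is a globally nonnegative quadratic, equal to $\sigma^2$ at $\bar v_0=0$ and to zero at $\bar v_0=p_0$. Hence it equals $(\sigma-\varphi\bar v_0)^2$. On the other attached edge it equals $(\sigma'-\varphi'v_{n+1})^2$.

The quadratic part of $\Psi$ thus has the positive semidefinite principal submatrix

$$\begin{pmatrix}\varphi^2&N_{0,n+1}-1\\N_{0,n+1}-1&\varphi'^2\end{pmatrix}.$$

It follows that $N_{0,n+1}\ge1-\varphi\varphi'>0$, so all multipliers are nonnegative. After removing the two diagonal products of the attached variables, we find that

$$(\sigma-\varphi\bar v_0)^2+g_2+(\sigma'-\varphi'v_{n+1})^2-\sigma^2-\sigma'^2+2(\bar v_0X_2+\bar v_0v_{n+1}+\bar X_2v_{n+1})\tag{4.4}$$

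is certified by products having neither $v_0$ nor $\bar v_{n+1}$ as a factor. It therefore stays certified under the substitution

$$\bar v_0=\sum_{i\in J_1}\frac{\varphi_i}{\varphi}\bar v_i,\qquad v_{n+1}=\sum_{i\in J_3}\frac{\varphi'_i}{\varphi'}v_i,$$

whose coefficients lie in $[0,1]$. The difference between (4.3) and (4.4) is then the sum of the two functions certified by Lemma 4.1 and a nonnegative combination of products $\bar v_iv_j$. Hence $g$ is certified.

## 5 The inexact sequences

Since i) ⇒ ii) is immediate, it remains to prove ii) ⇒ iii) ⇒ iv) in Theorem 2.1.

### 5.1 Three counterexamples

In the variables $t_i=v_i/p_i\in[0,1]$, the instance is

$$\gamma+\sum_ip_i\big((b_i-a_i)t_i^2+2a_it_i\big)-\Big(m+\sum_ip_it_i\Big)^2.$$

This expression also makes sense for $p_i=0$, and for $a_i=b_i$, where we set $1/w_i=0$. The gap of $S^+$ is continuous in these data, since both optimal values are minima over fixed compact sets.

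It therefore suffices to give, for each pattern, one example with a positive gap in which the endpoints inside each pair of braces coincide. Given any sequence containing the pattern, perturb these endpoints into the required order and insert the remaining intervals with sufficiently small $p_i$. The gap stays positive. Reflection handles the reflected patterns.

In each example we choose $\gamma$ so that $\min g=0$. The first listed zero of $G$ gives $v=0$, and the last gives $v>0$. If $S^+$ were exact, duality would express $g$ as $\Psi$ plus a nonnegative combination of products of bound constraints. Every term would vanish at every minimizer, so only the products in (2.6) could occur.

Write the quadratic part of $\Psi$ as the Gram matrix of vectors $\eta_i$. Then

$$\langle\eta_i,\eta_j\rangle=\delta_{ij}/w_i-1+N_{ij}+N_{ji},$$

and the following properties hold:

- **(B1)** $\langle\eta_i,\eta_j\rangle\ge-1$;
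- **(B2)** $\langle\eta_i,\eta_j\rangle=\delta_{ij}/w_i-1$ if $i$ and $j$ are free at a common minimizer;
- **(B3)** $\sum_i\big(v_i(z)-v_i(z')\big)\eta_i=0$ for any two zeros $z,z'$ of $G$.

In each example, $\Gamma$ is the broken line through the listed points, negative before the first and positive after the last. Between consecutive listed zeros it is first positive, then negative, with integral zero. These zeros are therefore global minimizers of $G$.

**Example 5.1 (pattern (2.1)).** Take $m=-1$ and

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $I_i$ | $\{0\}$ | $[0,7]$ | $[5,18]$ | $[10,18]$ |
| data | $p=3/2$ | $w=3/4$ | $w=7/8$ | $w=3/28$ |

The function $\Gamma$ passes through

$$(-1,0),\ (0,1),\ (0,-\tfrac12),\ (2,0),\ (5,\tfrac34),\ (7,-\tfrac12),\ (10,-\tfrac18),\ (17,0).$$

By (B3), $\eta_1+\eta_2=0$ and $5\eta_2+14\eta_3+\eta_4=0$. By (B2), $\langle\eta_3,\eta_4\rangle=-1$ and $\|\eta_4\|^2=25/3$. Hence $\langle\eta_1,\eta_4\rangle=-17/15$, contradicting (B1).

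**Example 5.2 (pattern (2.2)).** Take $m=-1$ and

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $I_i$ | $\{0\}$ | $[0,402]$ | $[0,108]$ | $[72,360]$ | $[360,402]$ |
| data | $p=37/36$ | $w=323/324$ | $w=1/432$ | $w=1/432$ | $w=5/162$ |

The function $\Gamma$ passes through

$$(-1,0),\ (0,1),\ (0,-\tfrac1{36}),\ (36,0),\ (72,\tfrac1{36}),\ (108,-\tfrac1{36}),\ (144,0),\ (360,\tfrac16),\ (402,-1),\ (403,0).$$

Put $Y_i=w_i\eta_i$ for $i=2,3,4$. By (B3),

$$\tfrac{37}{36}\eta_1=-36(Y_2+Y_3),\qquad 3Y_2+2Y_3+2Y_4=0,\qquad \tfrac{35}{27}\eta_5=-258Y_2-216Y_4=66Y_2+216Y_3.$$

By (B2), $\langle Y_2+Y_3,Y_i\rangle=w_i/1296$ for $i=2,3$. Hence

$$\langle\eta_1,\eta_5\rangle=-\tfrac{27}{37\cdot35}(66w_2+216w_3)=-\tfrac{358}{259},$$

contradicting (B1).

**Example 5.3 (pattern (2.3)).** Take $m=-\sqrt{401}$ and

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $I_i$ | $\{0\}$ | $[0,802]$ | $\{802\}$ | $[802,1604]$ | $[1563,1618]$ | $\{1618\}$ |
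| data | $p=1+\sqrt{401}$ | $w=400/401$ | $p=2$ | $w=400/401$ | $w=1/5$ | $p=4+\sqrt{20}$ |

The function $\Gamma$ passes through

$$(-\sqrt{401},0),\ (0,\sqrt{401}),\ (0,-1),\ (401,0),\ (802,1),\ (802,-1),\ (1203,0),$$

$$(1563,\tfrac{360}{401}),\ (1604,-\tfrac{36}5),\ (1613,0),\ (1618,4),\ (1618,-\sqrt{20}),\ (1618+\sqrt{20},0).$$

By (B3),

$$p_1\eta_1=-400\eta_2,\qquad \eta_3=-200(\eta_2+\eta_4),\qquad \eta_5=-40\eta_4,\qquad p_6\eta_6=40\eta_4.$$

By (B2), $\|\eta_4\|^2=1/400$. With $\rho=400\langle\eta_2,\eta_4\rangle$, we get

$$\langle\eta_1,\eta_5\rangle=40\rho/p_1,\qquad \langle\eta_3,\eta_6\rangle=-20(1+\rho)/p_6.$$

Now (B1) gives $-\rho\le p_1/40<0.53$ and $1+\rho\le p_6/20<0.43$. Adding these is a contradiction.

This proves ii) ⇒ iii).

### 5.2 Completeness of the list

**Lemma 5.1** *A pivot sequence which has an inner crossing and contains none of (2.1)-(2.3) or their reflections is exceptional.*

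**Proof** Let $(i,j)$ be any inner crossing, and let $b_r<a_j$. A left endpoint $a_s\in(b_i,b_j)$ would give (2.1) on $(r,i,j,s)$. By reflection, there is also no right endpoint in $(a_i,a_j)$. So $I_i$ and $I_j$ meet the same intervals, and $b_r<a_i$.

Suppose $I_i$ does not meet every interval in its connected component of $\bigcup_t I_t$. Then some $I_o$ meets both $I_i$ and an interval $I_s$ disjoint from $I_i$. By reflection, assume that $I_s$ lies on the right, so that $b_j<a_s<b_o$.

If $a_o>a_i$, then $(i,o)$ is an inner crossing with $a_s\in(b_i,b_o)$, which has been excluded. If $a_o<a_i$, then $(r,o,i,j,s)$ gives (2.2). Hence both intervals of every inner crossing meet all the intervals of their component.

Let $J_2$ index the component of an inner crossing $(i,j)$. Let $J_1$ and $J_3$ index the intervals to its left and right. These sets are nonempty, so every crossing in $J_2$ is inner and has the property just proved.

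Suppose $J_1$ has at least three elements and its intervals do not pairwise intersect. In $J_1$, let $r$ have the first right endpoint, let $r'$ have the last left endpoint, and let $o$ be a third index. Then $b_r<a_{r'}$, $a_o<a_{r'}$ and $b_r<b_o$. For any $s\in J_3$, the indices $(r,o,r',i,j,s)$ give (2.3), a contradiction. The same argument applies to $J_3$ by reflection. □

The proof of Theorem 2.1 is complete.

## 6 A more general problem

Consider now, on a box $l\le x\le u$ with $l<u$, the objective

$$\tfrac12x^TDx+c^Tx+\tfrac12k(h^Tx+h_0)^2,$$

where $D=\mathrm{diag}(d_1,\dots,d_n)$ is positive definite and $h$ has arbitrary signs. Variables with $h_i=0$ form separate convex problems and do not affect the gap of $S^+$.

For the other variables, the change $x_i\mapsto\mathrm{sign}(h_i)\sqrt{d_i}\,x_i$ of [5] produces a problem $P$ and leaves $S^+$ invariant. The interval $I_i$ then has endpoints

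$$\frac{d_il_i+c_i}{h_i}\qquad\text{and}\qquad\frac{d_iu_i+c_i}{h_i}.$$

With these intervals, and with the two bounds of a variable exchanged in (2.4) when $h_i<0$, Theorem 2.2 and the equivalence of ii), iii) and iv) in Theorem 2.1 hold for $S^+$.
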